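# A Short Proof of the Generalization Bound for Adaptive Spectral Based Linear Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral based linear Q-learning fits a policy by regularized regressions whose parameters are selected from the data. Yi, Lin, Fan and Wang (2025) state a near-optimal generalization bound for this method. We give a short, self-contained proof based on one concentration inequality and one deterministic recursion. The statement needs two corrections, and counterexamples show that it is false without either: the selection rule must return the last accepted parameter, and the filter must have enough qualification, as all three of their filters do. With these corrections we obtain their bound for all regularity and capacity exponents and all confidence levels, with a constant independent of the sample size, the confidence level and the horizon. Under explicit further conditions, the same proof makes the constant independent of the dimension and the covariance spectra.

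## 1. Introduction

Batch reinforcement learning (RL) builds a policy from a fixed record of past decisions. Linear Q-functions suit this task because their coefficients can be read directly. They must be regularized, however, and the right amount of regularization depends on unknown properties of the problem.

Yi et al. (2025) address this by combining spectral filters with a data-driven parameter choice. Their Theorem 1 bounds the generalization error by $n^{-(r+1/2)/(2r+s+1)}$ up to logarithms. Here $n$ is an effective sample size, and $r$ and $s$ measure regularity and capacity. Their proof treats regression first and RL second, through eighteen lemmas, four propositions and an auxiliary theorem. We know of no other proof. This paper makes two contributions.

- **Methodologically,** we reduce the argument to three lemmas and one proposition, all proved here. The error inherited from the next stage is bounded on the sample by the Cauchy–Schwarz inequality. Concentration is therefore needed only for fixed functions of the data, and one deterministic argument serves every stage.
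- **Theoretically,** we correct the statement. As printed, it fails for spectral cut-off in a noiseless one-stage problem, because the rule stops one step late. We change the returned index and keep the grid and thresholds. The corrected bound holds with a constant that may depend on the covariance matrices. This dependence cannot be removed in general, and we give conditions under which it disappears.

Section 2 fixes the setting and credits earlier work. Section 3 describes the algorithm, Section 4 states the theorem, and Section 5 gives the counterexamples. Section 6 concludes. Appendix A explains the ideas of the proof, and Appendix B contains it in full.

## 2. Problem setting and related work

We first write the learning problem as a sequence of regressions and then indicate where our tools come from.

### 2.1. Formulation: batch Q-learning as a sequence of regressions

At stage $t=1,\dots,T$, the decision maker sees the history $H_t$ of states and earlier actions, takes an action $a_t$ in a finite set $\mathcal A_t$ with probability $p_t(a_t\mid H_t)$, and receives a reward $R_t$. The dataset $D$ contains $|D|$ possibly dependent trajectories, each with this law. We write $E$ for expectation under this law and $\widehat E$ for the average over $D$. The generalization error of a policy $\pi$ is $E[V_1^*(S_1)-V_{\pi,1}(S_1)]$, its loss in expected total reward relative to an optimal policy.

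Let $x_t^a\in\mathbb R^d$ be the feature vector of $(H_t,a)$, and let $x_t=x_t^{a_t}$. The optimal Q-functions are linear: $Q_t^*(H_t,a)=\langle x_t^a,\theta_t^*\rangle$. With all stage $T+1$ quantities set to zero, the Bellman equation reads

$$
y_t^*:=R_t+\max_a\langle x_{t+1}^a,\theta_{t+1}^*\rangle=\langle x_t,\theta_t^*\rangle+\varepsilon_t,\qquad E[\varepsilon_t\mid H_t,a_t]=0. \tag{1}
$$

As in Yi et al., $\Sigma_t=E[x_tx_t^\top]$ is positive definite. We put $\widehat\Sigma_t=\widehat E[x_tx_t^\top]$. When the stage is fixed, we drop $t$ and abbreviate $\Sigma_\lambda=\Sigma+\lambda I$ and $\widehat\Sigma_\lambda=\widehat\Sigma+\lambda I$.

### 2.2. Related work

**2.2.1. Batch Q-learning.** The passage from regression error to policy error is due to Murphy (2005) and Goldberg and Kosorok (2012). We reprove it as Lemma 3. The decomposition into bias, variance and multi-stage error is that of Yi et al., whose framework follows Wang, Wang and Lin (2023). Controlling error propagation by comparing next-stage feature covariances with the data covariance is familiar from least squares policy evaluation (Wang, Foster and Kakade 2021).

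**2.2.2. Adaptive regularization.** Selecting a parameter by comparing estimators goes back to Lepskii (1991). Blanchard, Mathé and Mücke (2019) use the parameter-dependent empirical norms adopted below, and they separate the deterministic argument from the probabilistic one. Lin (2023) compares only successive ridge estimators. Our two-case analysis follows this line of work. Our bias estimate is a variant of the standard one (Bauer, Pereverzev and Rosasco 2007).

**2.2.3. Concentration under dependence.** The effective sample size and the splitting of the sample into residue classes are taken from Blanchard and Zadorozhnyi (2019). Lemma 1 combines this splitting with a pathwise reduction from vectors to scalars, an idea developed by Rakhlin and Sridharan (2017).

## 3. Methodology

The method in this section is that of Yi et al., except for the index (6).

### 3.1. Road-map: spectral estimators and their error

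**Definition 1.** A family $g_\lambda$ is a filter with qualification $\nu_g\ge1/2$ if, for $0<\sigma,\lambda\le C_x^2$,

$$
|g_\lambda(\sigma)|\le b/\lambda,\qquad |\sigma g_\lambda(\sigma)|\le b,\qquad |1-\sigma g_\lambda(\sigma)|\,\sigma^\nu\le\gamma_\nu\lambda^\nu\quad(0<\nu\le\nu_g). \tag{2}
$$

Here $C_x$ bounds the feature norms. We set $g_\lambda(0)=0$, which does not affect the estimators. Ridge regression has $\nu_g=1$, while spectral cut-off and gradient descent have $\nu_g=\infty$.

The algorithm runs backward in $t$. Given $\widehat\theta_{t+1}$, it computes

$$
y_t=R_t+\max_a\langle x_{t+1}^a,\widehat\theta_{t+1}\rangle,\qquad \theta_k=g_{\lambda_k}(\widehat\Sigma)\,\widehat E[xy] \tag{3}
$$

on the grid $\lambda_k=q_tq^k$, where $q_t>0$ and $0<q<1$. By (1),

$$
\theta_k-\theta^*=\big(g_{\lambda_k}(\widehat\Sigma)\widehat\Sigma-I\big)\theta^*+g_{\lambda_k}(\widehat\Sigma)\widehat E[x\varepsilon]+g_{\lambda_k}(\widehat\Sigma)\widehat E[x(y-y^*)]. \tag{4}
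$$

These terms are the bias, the variance and the multi-stage error. We measure them in the empirical norms $\|v\|_{(k)}=\|\widehat\Sigma_{\lambda_k}^{1/2}v\|$, which decrease with $k$.

### 3.2. Algorithm design: the last accepted parameter

Let $L=\log(2/\delta)$, and let $b_0,c_0,\gamma_0,M,C_0$ be the constants in the assumptions of Section 4. The effective sample size is

$$
n=|D|_\gamma=\frac{b_0|D|}{2\max\{1,\log(c_1^*|D|)\}^{1/\gamma_0}}.
$$

About the constant $c_1^*$ of Yi et al. the proof uses only that $c_1^*\ge c_0b_0/C_x$. Define $\ell_3$ by the same formula with $2c_0b_0\sqrt d/C_x$ in place of $c_1^*$. For a fixed $\tilde c\in(0,1/2)$, put

$$
C_{sa}=\frac{21C_x(1+2C_x)(\sqrt{C_0}+1)L}{\tilde c},\qquad K=K_t=\max\Big\{1,\Big\lfloor\log_q\frac{C_{sa}}{q_t\sqrt n}\Big\rfloor\Big\}.
$$

With $\widehat{\mathcal N}(\lambda)=\operatorname{Tr}(\widehat\Sigma\widehat\Sigma_\lambda^{-1})$ and $M_t=(T-t+2)M$, the thresholds $\omega_k$ are given by

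$$
\mathcal W(\lambda)=\Big(1+\frac{52C_x}{\sqrt{\lambda\ell_3}}+\frac{84C_x^2}{\lambda\ell_3}\Big)\sqrt{\frac{\max\{\widehat{\mathcal N}(\lambda),1\}}{n}}+\frac1{n\sqrt\lambda},
$$

$$
\omega_k=672\,b\,\frac{\sqrt{1-\tilde c}}{1-2\tilde c}\,(M_t+\Phi_{t+1})(1+C_x)\,L^2\,\mathcal W(\lambda_k).
$$

They increase with $k$. The number $\Phi_{t+1}$ bounds $|\langle x,\widehat\theta_{t+1}\rangle|$. It may be the supremum over all features or the Cauchy–Schwarz bound, since we use only $0\le\Phi_{t+1}\le C_x\|\widehat\theta_{t+1}\|$.

Say that step $k$ is *rejected* if

$$
\|\theta_{k+1}-\theta_k\|_{(k+1)}\ge\omega_{k+1}. \tag{5}
$$

Starting from $\lambda_K$, we increase the parameter until the next step would be rejected:

$$
\hat k=\min\{k\in\{1,\dots,K\}:\ \text{no step } j \text{ with } k\le j<K \text{ is rejected}\}. \tag{6}
$$

We set $\widehat\theta_t=\theta_{\hat k}$. At stage $t$, the policy $\hat\pi$ maximizes $\langle x_t^a,\widehat\theta_t\rangle$ over $a$.

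The printed rule instead returns the first rejected index among $K,\dots,1$, and returns $K$ if there is none. The appendix of Yi et al. nevertheless asserts and uses that (5) fails for every $k\ge\hat k$. Definition (6) enforces this property along the grid.

## 4. Theoretical behavior

We begin with the notion of dependence and the five assumptions.

**Definition 2.** A sequence $(Z_i)$ in a Euclidean space is geometrically $\tau$-mixing, with constants $b_0,\gamma_0>0$ and $c_0\ge0$, if for all $i,j\ge1$ and all bounded 1-Lipschitz functions $f$,

$$
\big|E[f(Z_{i+j})\mid Z_1,\dots,Z_i]-Ef(Z_{i+j})\big|\le c_0e^{-(b_0j)^{\gamma_0}}\quad\text{a.s.} \tag{7}
$$

**Assumption 1.** For every $t$ and $a$, the sequences $(x_{i,t},y^*_{i,t})_i$ and $(x^a_{i,t})_i$, indexed by trajectory, satisfy (7).

The condition on $x^a$ replaces the mixing condition that Yi et al. place on the data-dependent responses $y$. It is automatic for independent trajectories. It is also automatic when $x_t$ lists the history and the action, as in their Section 2.1, because overwriting the action is a 1-Lipschitz map. Part (i) of the theorem does not use it.

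**Assumption 2.** For all $t$ and $a$, $\|x_t^a\|\le C_x$ and $|R_t|\le M$.

This gives $|y_t^*|\le M_t$, so $|\varepsilon_t|\le2M_t$ and $E[\varepsilon_t^2\mid x_t]\le M_t^2$.

**Assumption 3.** For some $r\ge0$ and all $t$, $\|\Sigma_t^{-r}\theta_t^*\|\le C$.

**Assumption 4.** For some $s\in[0,1]$ and $C_0\ge1$, every stage satisfies $\mathcal N(\lambda):=\operatorname{Tr}(\Sigma\Sigma_\lambda^{-1})\le C_0\lambda^{-s}$ for all $\lambda>0$.

**Assumption 5.** For all $t$ and $a$, $p_t(a\mid H_t)\ge1/\mu$.

The last assumption implies

$$
|\mathcal A_t|\le\mu,\qquad \sum_aE[x_t^a(x_t^a)^\top]\preceq\mu\Sigma_t. \tag{8}
$$

Throughout, $d\ge2$ and $2\le n\le|D|$. The lower bounds keep the logarithms in (9) away from zero. The upper bound holds for all large $|D|$ when $c_0>0$, and is the normalization $b_0\le2$ when $c_0=0$.

A constant is *structural* if it depends only on $C_x,M,C,C_0,r,s,\mu,b_0,\gamma_0,\tilde c,q$, the filter, and upper and lower bounds for the $q_t$. Let $\sigma_0$ be the smallest eigenvalue among $\Sigma_1,\dots,\Sigma_T$, and let

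$$
\alpha=\frac{r+1/2}{2r+s+1}\in\Big[\frac14,\frac12\Big].
$$

**Theorem 1.** *Let Assumptions 1–5 hold, let $0<\delta\le1/2$, and select the parameters by (6). In each of the two cases below, with probability at least $1-\delta$,*

$$
E[V_1^*(S_1)-V_{\hat\pi,1}(S_1)]\le C(T,\mu)\,n^{-\alpha}\log_q(n^{-1/2})\,(\log d)^{2/\gamma_0}\log^2\frac2\delta, \tag{9}
$$

*where*

$$
C(T,\mu)=C_c\sum_{t=1}^T\mu^{t/2}\sum_{\ell=t}^T\Big((T-\ell+2)M+M\prod_{k=\ell+1}^{T-1}(T-k+3)-M\Big).
$$

*(i) The filter satisfies $\nu_g\ge2\alpha$. This holds for all $r\ge0$ and $s\in[0,1]$ if $\nu_g\ge1$. Then $C_c$ depends only on structural constants and $\sigma_0$.*

*(ii) We have $\nu_g\ge r+1/2$, $2r+s\ge1$, and*

$$
\big(L^2\log n/\sqrt n\big)^{4\alpha}\le L/\sqrt n. \tag{10}
$$

*Then $C_c$ is structural.*

Part (i) gives the bound of Yi et al., who specify their constants as independent of $|D|$ and $\delta$. It removes their lower bound on $\delta$ and their additional factor $1+L^{\min\{1,r\}}\mathbb I_{r>1/2}$. Neither part requires $E[y_t\mid x_t]$ to be linear, which their analysis presupposes.

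Part (ii) concerns the stronger reading in which the constant is uniform over models. Its first two conditions are used tacitly in the original proof, which replaces $\min\{r+1/2,\nu_g\}$ by $r+1/2$ and takes $n^{-1/(2r+s+1)}$ to lie within the grid. Section 5 shows that neither can be dropped.

**Remark 1.** For large $n$, condition (10) allows $\delta=\exp(-n^p)$ whenever $0\le p<(4\alpha-1)/(16\alpha-2)$. It is used only to control $\Phi_{t+1}$, and is unnecessary if the threshold uses $\min\{\Phi_{t+1},M_t\}$. For some $(r,s)$ it is more restrictive than the original lower bound on $\delta$. In that remaining range, we prove (9) for the original threshold only with the constant of part (i).

**Remark 2.** For ridge regression, part (i) also holds for the printed rule, without any correction. See the end of Appendix B.3.

## 5. Counterexamples

One family of models shows why the corrections are needed. Take $T=1$, $\delta=1/2$ and $r>0$, so that the original restriction on $\delta$ holds for large $n$. The samples are independent, with $c_0=0$, $b_0=2$ and $n=|D|$. The grid is $\lambda_k=2^{-k-3}$, and its points lie in $[n^{-1/2},1/16]$ for large $n$.

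The state is $(U,J)$, where $U\in[0,1/2]$ and $J$ is uniform on $\{3,\dots,d\}$. Three equally likely actions have features $(1-U)\mathbf e_1$, $\sqrt\zeta\,\mathbf e_2$ and $\mathbf e_J$, where $0<\zeta\le1/16$. Rewards are noiseless, with $\theta^*=h(\mathbf e_1+\zeta^{-1/2}\mathbf e_2)$ and $0<h\le1$. Action 2 is optimal, and action 1 loses $hU$.

With probability tending to one, every action has frequency in $[1/4,1/2]$, and we work on this event. The matrix $\widehat\Sigma$ is diagonal, with first entries $\hat\sigma_1\ge1/16$ and $\hat\sigma_2\in[\zeta/4,\zeta/2]$. Writing $\phi(\sigma)=\sigma g_\lambda(\sigma)$, the estimated action values are $h(1-U)\phi(\hat\sigma_1)$, $h\phi(\hat\sigma_2)$ and $0$.

**The printed rule is inconsistent.** Use spectral cut-off, $\phi(\sigma)=\mathbb I_{\sigma\ge\lambda}$, with $d=3$, $U=1/2$, $h=1$ and $\zeta=1/16$. Then $\theta_k=\theta^*$ if $\lambda_k\le\hat\sigma_2$, and $\theta_k=\mathbf e_1$ otherwise. The only nonzero difference in (5) is at least $\sqrt{\hat\sigma_2/\zeta}\ge1/2$, and its threshold tends to zero. For large $n$, the printed rule therefore returns $\mathbf e_1$ and loses $1/2$.

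**Part (i) needs $\nu_g\ge2\alpha$.** For $1/2\le\nu\le1$, the filter with $\phi(\sigma)=1-(\lambda/(\sigma+\lambda))^\nu$ has qualification $\nu$. With $h=1$ and $\zeta=1/16$,

$$
\phi(\hat\sigma_1)-\phi(\hat\sigma_2)\ge\lambda^\nu\big((\tfrac1{32}+\lambda)^{-\nu}-(\tfrac1{16}+\lambda)^{-\nu}\big)\ge c\lambda^\nu
$$

for some $c>0$. Action 1 is thus chosen whenever $U<c\lambda^\nu$. Take $d=3$ and $P(U\le v)=(2v)^\epsilon$. Every grid point then loses at least a constant times $n^{-\nu(1+\epsilon)/2}$. If $\nu<2\alpha$, this contradicts (9) for small $\epsilon>0$.

**A structural constant needs $2r+s\ge1$.** Use spectral cut-off with $d=3$, $U=1/2$, $\zeta=n^{-1/2}$ and $h=\zeta^{r+1/2}$. Assumptions 3 and 4 hold with $C=12^r+3^r$ and $C_0=3$. Every grid point exceeds $\hat\sigma_2$, so the loss is $h/2=n^{-(2r+1)/4}/2$. This contradicts (9) when $2r+s<1$.

**The condition $\nu_g\ge r+1/2$ cannot be dropped from part (ii).** Use ridge regression with $r>1/2$ and $s=1$, so that $\alpha>1/3$. Take $h=1$, $\zeta=1/16$ and $d=n^3+2$. The constants $C$ and $C_0$ can again be fixed. With probability tending to one, the sampled values of $J$ are distinct. Then $\widehat{\mathcal N}(\lambda)\ge1/(8\lambda)$ on the grid, so $\omega_{k+1}\ge(n\lambda_k)^{-1/2}$. The left side of (5) is $O(\lambda_k)$ uniformly in $U$, so (6) selects a parameter of order at least $n^{-1/3}$. Let $U$ be a small constant times $n^{-1/3}$. By the second example with $\nu=1$, the loss is $U$, which contradicts (9).

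## 6. Conclusion and future work

Once the returned index is corrected, the bound of Yi et al. follows from a single concentration event and a deterministic recursion. It remains to determine the exact range of $\delta$ in part (ii), and whether a grid extending below $n^{-1/2}$ gives a structural constant when $2r+s<1$.

## References

Bauer F, Pereverzev S, Rosasco L (2007) On regularization algorithms in learning theory. *J. Complexity* 23(1):52–72.

Blanchard G, Mathé P, Mücke N (2019) Lepskii principle in supervised learning. arXiv:1905.10764.

Blanchard G, Zadorozhnyi O (2019) Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli* 25(4B). arXiv:1712.01934.

Goldberg Y, Kosorok MR (2012) Q-learning with censored data. *Ann. Statist.* 40(1):529–560.

Lepskii OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35(3):454–466.

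Lin SB (2023) Adaptive parameter selection for kernel ridge regression. arXiv:2312.05885.

Murphy SA (2005) A generalization error for Q-learning. *J. Mach. Learn. Res.* 6:1073–1097.

Rakhlin A, Sridharan K (2017) On equivalence of martingale tail bounds and deterministic regret inequalities. *Proc. COLT*. arXiv:1510.03925.

Wang D, Wang Y, Lin SB (2023) Kernel-based distributed Q-learning: A scalable reinforcement learning approach for dynamic treatment regimes. arXiv:2302.10434.

Wang R, Foster DP, Kakade SM (2021) What are the statistical limits of offline RL with linear function approximation? *Proc. ICLR*. arXiv:2010.11895.

Yi Q, Lin SB, Fan J, Wang Y (2025) Balancing interpretability and performance in reinforcement learning: An adaptive spectral based linear approach. arXiv:2510.03722.

## Appendix A. Theoretical challenges

**Challenge 1: Responses that depend on the whole dataset.** The original proof splits the last term of (4) into three parts around an auxiliary regression vector, and applies concentration to two of them. We bound the term directly by the empirical norm of $y-y^*$. This bound holds for every value of $\widehat\theta_{t+1}$.

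**Challenge 2: A random index.** The estimates must hold over the whole grid, yet the thresholds make no allowance for a union bound. In Lemma 1 the confidence level does not multiply the leading term. The union bound therefore adds only an error below the target rate.

**Challenge 3: Thresholds that depend on earlier estimates.** The number $\Phi_{t+1}$ is controlled by the error at stage $t+1$. It can be absorbed into the error recursion and needs no induction of its own.

## Appendix B. Proofs

We write $A\lesssim B$ for $A\le cB$. The constant $c$ may change from line to line. It is structural in case (ii), and may also depend on $\sigma_0$ in case (i). Two reductions let us treat the cases together.

**The exponents.** In case (i), let $r'=2\alpha-1/2$ and $s'=2-4\alpha$. This pair has the same $\alpha$, and it satisfies $2r'+s'=1$ and $r'+1/2\le\nu_g$. Assumptions 3 and 4 hold for it, because

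$$
\|\Sigma^{-r'}\theta^*\|\le\sigma_0^{-r'}CC_x^{2r},\qquad \mathcal N(\lambda)\le\frac{C_x^2}{\sigma_0+\lambda}\le C_x^2\sigma_0^{s'-1}\lambda^{-s'}.
$$

We use $(r',s')$ in the analysis and leave the algorithm unchanged. In both cases we may thus assume $2r+s\ge1$ and $r+1/2\le\nu_g$.

**The sample size.** Keeping only the products with $\ell=t$ gives

$$
C(T,\mu)\ge\frac{C_cM}6\sum_{t=1}^T\mu^{t/2}(T-t+2)!. \tag{11}
$$

The generalization error never exceeds $2TM$. By enlarging $C_c$, we may therefore assume

$$
T!\,(\log d)^{2/\gamma_0}\,n^{-\alpha}L^2\log n\le\eta \tag{12}
$$

for a small constant $\eta$ of our choice. The constants $c$ below do not depend on $\eta$. Define

$$
\beta=\frac{L^2\log n}{\sqrt n},\qquad \lambda_*=\beta^{2/(2r+s+1)},\qquad \rho=\beta^{2\alpha}=\lambda_*^{r+1/2}=\beta\lambda_*^{-s/2}.
$$

For small $\eta$, (12) makes $n$ large and $\beta$ small. It also gives $T,K\lesssim\log n$ and $(\log d)^{1/\gamma_0}\lesssim\sqrt n$. Since $\lambda_{K-1}\lesssim L/\sqrt n$, at every stage

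$$
\frac{C_{sa}}{\sqrt n}\le\lambda_K<\lambda_{K-1}\le\beta\le\lambda_*\le\min\{1,C_x^2,\lambda_1\},\qquad \beta\le\rho\le n^{-\alpha}L^2\log n. \tag{13}
$$

### B.1. Key lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_{|D|}$ be identically distributed and satisfy (7). Let $\xi$ map a set carrying their law into a Euclidean space. Suppose that $\|\xi\|$ and the Lipschitz constant of $\xi$ are at most $w\sqrt n$, and that $E\langle v,\xi\rangle^2\le w^2$ whenever $\|v\|\le1$. Then for $u\ge1$, with probability at least $1-e^{-u}$,*

$$
\|\widehat E\xi-E\xi\|\le\frac{3\sqrt{E\|\xi\|^2}+cwu}{\sqrt n}.
$$

*Proof.* Rescale so that $w\sqrt n=1$. Put $\bar\xi=\xi-E\xi$, $V=E\|\xi\|^2$ and $A=1+\sqrt{nV}$. For $\|v\|\le1$, let

$$
\psi_v=\langle v,\bar\xi\rangle+\frac{\|\bar\xi\|^2}{2A}.
$$

Since $\|\bar\xi\|\le2$, this function is 3-Lipschitz and satisfies

$$
|\psi_v|\le4,\qquad E\psi_v\le\frac V{2A},\qquad E\psi_v^2\le\frac2n+\frac{2V}{A^2}\le\frac4n.
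$$

As $e^x\le1+x+4x^2$ for $|x|\le4$, we get $Ee^{\psi_v}\le1+V/(2A)+16/n$.

Let $m=\lceil|D|/(2n)\rceil$, so that $m\le|D|/n$. By the definition of $n$, the right side of (7) at lag $m$ is at most $C_x/(b_0|D|)\lesssim1/n$. Applying (7) to a bounded $3e^4$-Lipschitz extension of $e^{\psi_v}$ gives

$$
E\big[e^{\psi_v(Z_{i+m})}\mid Z_1,\dots,Z_i\big]\le\exp\Big(\frac V{2A}+\frac cn\Big).
$$

By continuity in $v$, this remains true when $v$ is a function of $Z_1,\dots,Z_i$.

Now let $F(S)=\sqrt{A^2+\|S\|^2}$. Concavity of the square root gives

$$
F(S+\bar\xi)\le F(S)+\psi_{S/F(S)}.
$$

Let $S_j$ be the sum of $\bar\xi(Z_i)$ over $i\equiv j\pmod m$. It has at most $3n$ terms. Adding them one at a time, and using the unconditional bound for the first, we obtain

$$
Ee^{\|S_j\|}\le Ee^{F(S_j)}\le\exp\Big(A+\frac{3nV}{2A}+c\Big)\le\exp\big(3\sqrt{nV}+c\big).
$$

Finally, $n\|\widehat E\bar\xi\|\le m^{-1}\sum_j\|S_j\|$. By convexity, $E\exp(n\|\widehat E\bar\xi\|)$ obeys the same bound, and Markov's inequality finishes the proof. ∎

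**Lemma 2.** *With probability at least $1-\delta$, at every stage and for every $\lambda\in\{\lambda_1,\dots,\lambda_K\}$,*

$$
\|\widehat\Sigma-\Sigma\|_F\lesssim\beta, \tag{14}
$$

$$
\tfrac12\Sigma_\lambda\preceq\widehat\Sigma_\lambda\preceq\tfrac32\Sigma_\lambda,\qquad \sum_a\widehat E[x^a(x^a)^\top]\preceq c\,\widehat\Sigma_\lambda, \tag{15}
$$

$$
\mathcal W(\lambda)\lesssim\lambda^{-s/2}/\sqrt n, \tag{16}
$$

$$
\|\widehat\Sigma_\lambda^{-1/2}\widehat E[x\varepsilon]\|\le11M_t\mathcal W(\lambda)+cM_t\beta. \tag{17}
$$

*Proof.* Put $z=\Sigma_\lambda^{-1/2}x$, $z^a=\Sigma_\lambda^{-1/2}x^a$ and $\mathcal N=\mathcal N(\lambda)=E\|z\|^2$. Let $u=\log\big((\mu+4)\sum_tK_t/\delta\big)$. Then $u\lesssim L+\log\log n$, so $u\le u^2\lesssim\beta\sqrt n$. Apply Lemma 1 to the following functions, giving matrices the Frobenius norm.

| $\xi$ | $w$ | Bound on $E\lVert\xi\rVert^2$ | Resulting bound on $\lVert\widehat E\xi-E\xi\rVert$ |
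|---|---|---|---|
| $xx^\top$ | $c$ | $C_x^4$ | $c\beta$ |
| $zz^\top$ and each $z^a(z^a)^\top$ | $cn^{1/4}$ | $C_x^4/\lambda^2$ | $3C_x^2/C_{sa}+c\sqrt\beta$ |
| $\lVert z\rVert^2$ | $cn^{1/4}\sqrt{1+\mathcal N}$ | $C_x^2\mathcal N/\lambda$ | $c\sqrt{\beta(1+\mathcal N)}$ |
| $z\varepsilon$ | $cM_t$ | $M_t^2\mathcal N$ | $3M_t\sqrt{\mathcal N/n}+cM_t\beta$ |

To check the hypotheses, note that $1/\lambda\lesssim\sqrt n$ and $\|\theta^*\|\lesssim1$. The suprema and Lipschitz constants are thus $O(1)$ in the first row, $O(\sqrt n)$ in the next two, and $O(M_tn^{1/4})$ in the last. In the first and third rows, $E\|\xi\|^2\le w^2$. In the second row, for any matrix $B$ with $\|B\|_F\le1$,

$$
E(z^\top Bz)^2\le(C_x^2/\lambda)\,E\|Bz\|^2\lesssim\sqrt n,
$$

because $E[zz^\top]\preceq I$. The same holds for $z^a$ by (8). In the last row, $E\langle v,z\varepsilon\rangle^2\le M_t^2\|v\|^2$. By a union bound, all the listed estimates hold together with probability at least $1-\delta$.

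The first row is (14). Since $C_{sa}\ge168C_x^2$ and $\beta$ is small, the deviations in the second row are at most $1/2$. This gives the first part of (15). With (8), it also bounds the sum in (15) by $\frac32\mu\Sigma_\lambda\preceq3\mu\widehat\Sigma_\lambda$. In case (i) we omit the functions of $z^a$, since that sum is always at most $(\mu C_x^2/\sigma_0)\Sigma$.

The deviation in the third row is at most $(1+\mathcal N)/2$. By (15), $\widehat{\mathcal N}(\lambda)$ lies between $\frac23\widehat E\|z\|^2$ and $2\widehat E\|z\|^2$. Hence

$$
\tfrac13(1+\mathcal N)\le1+\widehat{\mathcal N}(\lambda)\le3(1+\mathcal N). \tag{18}
$$

The definitions give $n/\ell_3\le(1+\log(2\sqrt d))^{1/\gamma_0}\lesssim\sqrt n$, so $\lambda\ell_3\gtrsim1$. Now (16) follows from (18), Assumption 4 and $n^{-1/2}\lesssim\lambda\lesssim1$.

Finally, (18) gives $\mathcal N/n\le6\mathcal W(\lambda)^2$. By (15), the left side of (17) is at most $\sqrt2\,\|\widehat E[z\varepsilon]\|$. Since $E[z\varepsilon]=0$ and $3\sqrt{12}<11$, the last row proves (17). ∎

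### B.2. Proof of the parameter estimation bound

The rest of the argument is deterministic. Let $e_t=\|\widehat\theta_t-\theta_t^*\|_{(K)}$, in the norm of stage $t$, and let $e_{T+1}=0$.

**Proposition 1.** *On the event of Lemma 2, for every $t$,*

$$
e_t\lesssim(M_t+\Phi_{t+1})\rho+e_{t+1}.
$$

*Proof.* Let $k_*$ be the smallest grid index with $\lambda_{k_*}\le\lambda_*$. By (13), $k_*<K$ and $\lambda_{k_*}\ge q\lambda_*$. We first bound the three terms of (4) for $\lambda=\lambda_k$ with $k_*\le k\le K$.

*Bias.* Let $f(\sigma)=(\sigma+\lambda_*)^r$. By Assumption 3, $\theta^*=f(\Sigma)v$ with $\|v\|\le C$. If $(\sigma_i,v_i)$ and $(\hat\sigma_j,\hat v_j)$ are orthonormal eigensystems of $\Sigma$ and $\widehat\Sigma$, then

$$
\|f(\Sigma)-f(\widehat\Sigma)\|_F^2=\sum_{i,j}\big(f(\sigma_i)-f(\hat\sigma_j)\big)^2\langle v_i,\hat v_j\rangle^2\le\operatorname{Lip}(f)^2\|\Sigma-\widehat\Sigma\|_F^2,
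$$

where $\operatorname{Lip}(f)\lesssim\lambda_*^{r-1}+1$ on $[0,C_x^2]$. By (2), $|1-\sigma g_\lambda(\sigma)|(\sigma+\lambda_*)^\nu\lesssim\lambda_*^\nu$ for $\nu=r+1/2$ and for $\nu=1/2$. Split $f(\Sigma)$ into $f(\widehat\Sigma)$ and the difference. By (14) and (13), the bias has $\|\cdot\|_{(k)}$-norm at most a constant times

$$
\lambda_*^{r+1/2}+\lambda_*^{1/2}(\lambda_*^{r-1}+1)\beta\le3\rho.
$$

*Variance.* By (2), $\|g_\lambda(\widehat\Sigma)v\|_{(k)}\le2b\|\widehat\Sigma_\lambda^{-1/2}v\|$ for every $v$. Since $\omega_k\ge672bM_t\mathcal W(\lambda)$, (17) bounds the variance term by $\omega_k/4+cM_t\beta$.

*Multi-stage error.* For every $v$, the Cauchy–Schwarz inequality on the sample gives

$$
\langle v,\widehat E[x(y-y^*)]\rangle^2\le v^\top\widehat\Sigma v\cdot\widehat E(y-y^*)^2.
$$

Consequently,

$$
\|\widehat\Sigma_\lambda^{-1/2}\widehat E[x(y-y^*)]\|^2\le\widehat E(y-y^*)^2\le\sum_a\widehat E\langle x_{t+1}^a,\widehat\theta_{t+1}-\theta_{t+1}^*\rangle^2\lesssim e_{t+1}^2,
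$$

where the last step is (15) at stage $t+1$. The multi-stage term therefore has norm at most $ce_{t+1}$.

Adding the three estimates gives

$$
\|\theta_k-\theta^*\|_{(k)}\le G+\omega_k/4\quad(k_*\le k\le K),\qquad G:=c(M_t\rho+e_{t+1}). \tag{19}
$$

*The selected index.* If $\hat k>k_*$, then step $\hat k-1\ge k_*$ is rejected. By (19) and the monotonicity of the norms and thresholds,

$$
\omega_{\hat k}\le\|\theta_{\hat k}-\theta_{\hat k-1}\|_{(\hat k)}\le2G+\omega_{\hat k}/2.
$$

Thus $\omega_{\hat k}\le4G$, and (19) yields $e_t\le2G$.

If $\hat k\le k_*$, then none of the steps $\hat k,\dots,k_*-1$ is rejected, so

$$
e_t\le\|\theta_{k_*}-\theta^*\|_{(k_*)}+\sum_{j=\hat k}^{k_*-1}\omega_{j+1}\le G+K\omega_{k_*}.
$$

By (16), $K\omega_{k_*}\lesssim(M_t+\Phi_{t+1})\beta\lambda_*^{-s/2}=(M_t+\Phi_{t+1})\rho$. ∎

### B.3. Proof of the generalization bound

**Lemma 3 (comparison inequality).** *For any vectors $\widehat\theta_1,\dots,\widehat\theta_T$, the greedy policy $\hat\pi$ satisfies*

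$$
E[V_1^*(S_1)-V_{\hat\pi,1}(S_1)]\le2\sum_{t=1}^T\mu^{t/2}\|\Sigma_t^{1/2}\Delta_t\|,\qquad\Delta_t:=\widehat\theta_t-\theta_t^*.
$$

*Proof.* Telescoping the Bellman equation along $\hat\pi$ writes the left side as

$$
\sum_tE_{\hat\pi}\big[\max_aQ_t^*(H_t,a)-Q_t^*(H_t,\hat\pi_t(H_t))\big].
$$

Since $\hat\pi$ is greedy, the bracket is at most $2\max_a|\langle x_t^a,\Delta_t\rangle|$. By Assumption 5, the law of $H_t$ under $\hat\pi$ has density at most $\mu^{t-1}$ with respect to its law in the data. The $t$th term is therefore at most $2\big(\mu^{t-1}\sum_aE\langle x_t^a,\Delta_t\rangle^2\big)^{1/2}$. Now apply (8). ∎

*Proof of Theorem 1.* Work on the event of Lemma 2. By (15),

$$
\|\Sigma_t^{1/2}\Delta_t\|^2\le2e_t^2,\qquad(\sigma_0+\lambda_K)\|\Delta_t\|^2\le2e_t^2.
$$

We also have $\rho^2\lesssim\sigma_0+\lambda_K$. This follows from $\rho\le1$ in case (i), and from (10) and (13) in case (ii). Therefore

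$$
\Phi_t\rho\le C_x(\|\theta_t^*\|+\|\Delta_t\|)\rho\lesssim\rho+e_t.
$$

Proposition 1 becomes $e_t\le c(M_t\rho+e_{t+1})$. Iterating from $e_{T+1}=0$ and using $\sum_{j=1}^mc^j\le m!\exp(c)$, we obtain

$$
e_t\le M_t\rho\sum_{j=1}^{T-t+1}c^j\lesssim(T-t+2)!\,M\rho.
$$

Lemma 3 and (13) now give

$$
E[V_1^*(S_1)-V_{\hat\pi,1}(S_1)]\lesssim Mn^{-\alpha}L^2\log n\sum_{t=1}^T\mu^{t/2}(T-t+2)!.
$$

This implies (9), by (11), $d\ge2$ and $\log n=2\log(1/q)\log_q(n^{-1/2})$. ∎

*Proof of Remark 2.* It suffices to treat $(r,s)=(1/2,0)$. This pair has the largest $\alpha$ and satisfies Assumptions 3 and 4 with constants depending on $\sigma_0$. For it, (16) gives $\omega_K\lesssim(M_t+\Phi_{t+1})\rho$.

Let $\hat k$ be the index (6), computed from the same responses as the printed rule. The printed index is $K$, $K-1$, or $\hat k-1$ with $\hat k<K$. The first two possibilities are covered by (19). In the third, the resolvent identity gives

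$$
\theta_{\hat k}-\theta_{\hat k-1}=q^{-1}\widehat\Sigma_{\lambda_{\hat k+1}}\widehat\Sigma_{\lambda_{\hat k-1}}^{-1}(\theta_{\hat k+1}-\theta_{\hat k}).
$$

Step $\hat k$ is not rejected, so this vector has $\|\cdot\|_{(K)}$-norm at most $\omega_K/q$. Proposition 1 therefore holds for the printed index, and the proof of Theorem 1 applies unchanged. ∎
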